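# On Gaussian Variational Posteriors for Over-Specified Softmax-Gated Mixture-of-Experts Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction rates for Bayesian mixtures of experts are proved for the exact posterior, but the models are often fitted by Gaussian variational inference. We ask how fast the fitted Gaussian locates the experts when there are too many of them. With a full covariance matrix, it contracts at rate $n^{-1/2}$ in the quadratic Voronoi loss, so redundant experts are estimated at rate $n^{-1/4}$. No logarithmic factor appears, and second-order strong identifiability is not needed. In particular the result covers affine experts, for which we prove that the mean-field Gaussian is polynomially slower. With enough redundant experts, so is the exact posterior. We also find the $\log n$ coefficient of the maximized evidence lower bound for both Gaussian families, and deduce that both select the number of experts consistently.

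## 1 Introduction

A mixture-of-experts (MoE) model (Jacobs et al., 1991) writes a conditional density as an average of simple regressions, with weights that depend on the input. The number of experts is seldom known, so one often fits too many. Several fitted experts then share a true one, and they can drift apart in ways that barely change the density.

Bariletto et al. (2026) study this effect for Bayesian models with softmax gates and Gaussian experts. They obtain the rate $(\log n/n)^{1/4}$ for redundant experts, under a second-order strong identifiability condition. Their computations use affine experts, which violate that condition, and replace the posterior by a Gaussian fitted with black-box variational inference (VI). How fast does this Gaussian find the experts?

One might expect an approximation to inherit, at best, the rate of its target. We show that it can do better, and that the covariance structure decides whether it does. The table summarizes the case of affine experts with at least two true experts. Here $d$ is the input dimension, $m\ge1$ is the number of spare experts, and $D$ is the number of parameters per expert. ELBO stands for evidence lower bound.

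| Method | Quadratic Voronoi loss | ELBO cost per spare expert |
|---|---|---|
| Full-covariance Gaussian | $O_P(n^{-1/2})$ | $(D/4)\log n$ |
| Mean-field Gaussian | $\gtrsim n^{-1/4}$ with non-vanishing probability | $(D/2)\log n$ |
| Exact posterior, $m\ge d+2$ | $\ge n^{-1/2+\eta}$ for some $\eta>0$ | – |

The reason is geometric. Slow rates come from curves in parameter space, such as moving two intercepts by $\pm\tau$ while lowering both variances by $\tau^2$. A Gaussian cannot spread along a curve. Its entropy is the log-volume of an ellipsoid, and we show that the largest ellipsoids fitting the data lie where the redundant experts coincide.

**Plan of the article.** Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 treat parameter estimation and model selection. Section 6 discusses consequences and limitations. Proofs are in Appendix A.

## 2 Related literature

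Slow rates in over-fitted Gaussian location-scale mixtures were tied to a polynomial system by Ho and Nguyen (2016). Nguyen et al. (2023) extended this to softmax gates with affine experts, using the Voronoi losses of Manole and Ho (2022). Zhang and Zhang (2026) determined the exact order of the system. The resulting maximum likelihood bound for an intercept shared by $M\ge2$ fitted experts is $(\log n/n)^{1/(4M)}$. They also identify obstructions caused by replicating all experts in a synchronized way. Near-parametric rates can be restored by merging components in a second stage (Guha et al., 2021; Do et al., 2026). Our results concern the over-specified fit itself.

For VI, Zhang and Yang (2024) prove consistency of ELBO-based selection in regular models. Bhattacharya et al. (2020) treat singular models in normal-crossing coordinates. The closest work is that of Wang and Yang (2024), who build on Watanabe and Watanabe (2006). They find the ELBO coefficient and parameter rates for finite mixtures without covariates; see also arXiv:2612.16309 for limit laws. Their variational family separates parameters from latent labels, and their fast rates arise because a Dirichlet prior empties spare components. In our setting no component is emptied, and the gain comes from the shape of the variational family.

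Zhang and Gao (2020) gave examples, outside mixture models, in which a suitably restricted variational family contracts faster than the posterior. To our knowledge, this has not been shown for the ordinary full-covariance Gaussian family in a mixture model.

## 3 Formal setup and assumptions

Let $X$ be uniform on $\mathbb X=[-1,1]^d$ and write $z=(1,x)$. The model with $K$ experts is
$$
f_\theta(y\mid x)=\sum_{i=1}^K w_i(x)\,\mathcal N\big(y\mid E(x,\beta_i),e^{s_i}\big),\qquad w_i(x)=\frac{e^{\alpha_i^\top z}}{\sum_l e^{\alpha_l^\top z}},
$$
where $\alpha_i=(\alpha_{0i},\alpha_{1i})\in\mathbb R^{1+d}$, $\alpha_K=0$, $\beta_i\in\mathbb R^p$ and $s_i=\log\sigma_i^2$. The joint density is $g_\theta$. The data are i.i.d. from a density $g_\star$ of this form with $K^\star$ experts, whose parameters carry a star. Put
$$
D=d+p+2,\qquad m=K-K^\star,\qquad r=K^\star D-d-1,\qquad N=r+mD,
$$
so that $\theta\in\mathbb R^N$. Experts are *affine* if $E(x,\beta)=\beta^\top z$.

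### 3.1 Losses for parameter estimation

Let $G_\theta=\sum_ie^{\alpha_{0i}}\delta_{(\alpha_{1i},\beta_i,\sigma_i^2)}$. Let $d_{ij}$ be the distance from atom $i$ to true atom $j$, and let $\mathcal C_j$ index the atoms whose nearest true atom is $j$. Up to constants, the quadratic Voronoi loss of Bariletto et al. (2026) is
$$
\mathcal L_2(G_\theta,G^\star)=\sum_j\Big|\sum_{i\in\mathcal C_j}e^{\alpha_{0i}}-e^{\alpha^\star_{0j}}\Big|+\sum_{j:|\mathcal C_j|=1}\sum_{i\in\mathcal C_j}e^{\alpha_{0i}}d_{ij}+\sum_{j:|\mathcal C_j|>1}\sum_{i\in\mathcal C_j}e^{\alpha_{0i}}d_{ij}^2 .
$$
As in Nguyen et al. (2023), we take the infimum over common translations of $\alpha_1,\dots,\alpha_K$, and call the result $\mathcal L(\theta)$. We also use
$$
\mathrm{err}(\theta)=\max_i\min_j\big(\|\beta_i-\beta_j^\star\|+|s_i-s_j^\star|\big).
$$
On bounded sets all weights are comparable, so $\mathrm{err}(\theta)^2\lesssim\mathcal L(\theta)$.

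### 3.2 Basic assumptions

The following hold throughout.

**Assumption 1.**

(a) $|E(x,\beta)|\le C(1+\|\beta\|)$. Every $\beta\in\mathbb R^p$ has a complex neighborhood $U$ such that $E$ extends to a continuous function on $\mathbb X\times U$, holomorphic in its second argument.

(b) The pairs $(\beta_j^\star,s_j^\star)$ are distinct. If $\beta\ne\beta_j^\star$, then $E(x,\beta)\neq E(x,\beta_j^\star)$ for almost every $x$.

(c) If $b^\top\nabla_\beta E(x,\beta_j^\star)=0$ for almost every $x$, then $b=0$.

Part (c) is first-order strong identifiability at the truth. Affine experts, and sigmoid, tanh or softplus functions of $\beta^\top z$, satisfy the assumption whenever the true pairs are distinct.

**Assumption 2.** The prior density on $\mathbb R^N$ satisfies $\exp(-Ce^{C\|\theta\|})\le\pi(\theta)\le C$.

This covers Gaussian priors on $\alpha$ and $\beta$ combined with inverse-gamma priors on the variances.

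### 3.3 Variational families

For $K\ge K^\star$, let $\theta^\dagger$ represent $g_\star$ by splitting the first true expert into $m+1$ copies with a common gate slope. When $m\geq1$, the first copy has half of the weight and the others share the rest equally. Fix any $\rho>\|\theta^\dagger\|$, or any $\rho>0$ if $K<K^\star$, and set
$$
\mathcal Q_{\rm full}=\{\mathcal N(\mu,\Sigma):\|\mu\|\le\rho,\ 0\prec\Sigma\preceq\rho^2I\},\qquad \mathcal Q_{\rm diag}=\{q\in\mathcal Q_{\rm full}:\Sigma\text{ diagonal}\}.
$$
The bound $\rho$ plays the role of the usual compact parameter space. The Gaussians themselves are not truncated. A *variational posterior* $\hat q=\mathcal N(\hat\mu,\hat\Sigma)$ is any measurable choice that comes within $1$ of the supremum, over the family, of
$$
\mathrm{ELBO}_K(q)=\mathbb E_q\sum_{l=1}^n\log f_\theta(Y_l\mid X_l)-\mathrm{KL}(q\,\|\,\pi).
$$

## 4 Parameter and expert estimation

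### 4.1 Full covariance

**Theorem 1.** *Let $K\ge K^\star$, and suppose that $K^\star\ge2$ or that the experts are affine. Let $\hat q$ be a variational posterior in $\mathcal Q_{\rm full}$, and let $M_n\to\infty$.*

*(a) $\mathcal L(\hat\mu)=O_P(n^{-1/2})$, and $\hat q(\mathcal L\ge M_nn^{-1/2})\to0$ in probability.*

*(b) In probability, the $r$ smallest eigenvalues of $\hat\Sigma$ are of exact order $n^{-1}$, and the other $mD$ are of exact order $n^{-1/2}$.*

*(c) If $m\ge1$, then $\hat q(\mathrm{err}\le n^{-1/4}/M_n)\to0$ in probability.*

We note three consequences.

(i) *Expert estimation rates.* A true expert fitted once is estimated at rate $n^{-1/2}$. A true expert fitted several times is estimated at rate $n^{-1/4}$, however many copies there are. Part (c) shows that this contraction rate is exact.

(ii) *No inverse bound is used.* If $K\ge2K^\star$, each true expert can be duplicated with gates $\alpha_j^\star$ and $\alpha_j^\star+a$ without changing the density. Hence no inequality $d_H(g_\theta,g_\star)\gtrsim\mathcal L(\theta)$ holds. The theorem shows that $\hat q$ avoids these representations.

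(iii) *One fit reveals $K^\star$.* With probability tending to one, exactly $K^\star D-d-1$ eigenvalues of $\hat\Sigma$ lie below $n^{-3/4}$.

### 4.2 Mean field and the exact posterior

**Theorem 2.** *Let the experts be affine and let $K^\star\ge2$.*

*(a) If $m\ge1$ and $\hat q$ is a variational posterior in $\mathcal Q_{\rm diag}$, then*
$$\liminf_{n\to\infty}\mathbb P\big(\mathrm{err}(\hat\mu)\ge n^{-1/8}\big)>0.$$

*(b) Suppose that $m\ge d+2$ and that the $\alpha_{0i}$ have sub-Gaussian tails under $\pi$. Then there is $\eta>0$ such that the exact posterior with $K$ experts satisfies*
$$\Pi\big(\mathcal L\le n^{-1/2+\eta}\mid (X_l,Y_l)_{l\le n}\big)\to0\quad\text{in probability.}$$

In the setting of (b), the posterior and its best approximation in $\mathcal Q_{\rm full}$ concentrate on disjoint sets. The approximation is the one closer to the truth.

## 5 Model selection

Bariletto et al. (2026) propose choosing $K$ by maximizing the ELBO, and leave the consistency of this rule open. Define
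$$
\mathcal E_K^\ast=\sup_q\mathrm{ELBO}_K(q)-\sum_l\log f_\star(Y_l\mid X_l).
$$

**Theorem 3.** *If $K<K^\star$, then for both families there is $c>0$ such that $\mathcal E_K^\ast\le-cn$ with probability tending to one. If $K\ge K^\star$, the following hold.*

*(a) For $\mathcal Q_{\rm full}$, if $K^\star\ge2$ or the experts are affine,*
$$\mathcal E_K^\ast=-\Big(\frac r2+\frac{mD}4\Big)\log n+O_P(1).$$

*(b) For $\mathcal Q_{\rm diag}$,*
$$
\mathcal E_K^\ast=\begin{cases}-\big(\frac r2+\frac{mD}2\big)\log n+O_P(1),&K^\star\ge2,\\[2pt] -\frac{K(p+1)}2\log n+o_P(\log n),&K^\star=1.\end{cases}
$$

*In either setting, maximizing the ELBO over $K\le K_{\max}$, for a fixed $K_{\max}\ge K^\star$, selects $K^\star$ with probability tending to one.*

There is no exceptional null set of true parameters, in contrast to results based on Doob's theorem. For $K^\star\ge2$, the mean-field penalty is exactly that of BIC. The proof of (b) does not use the normalization $\alpha_K=0$; without it, the first coefficient becomes $KD/2$.

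## 6 Discussion

### 6.1 Implications of our work

The slow rates associated with affine experts depend on the inference method. Under full-covariance VI, affine experts attain the same rates as strongly identifiable ones. The choice between diagonal and full covariance therefore affects the rate of the point estimate, in addition to the reported uncertainty.

The gain holds at a fixed truth and has a price. The alternatives used to prove Theorem 2(a) are contiguous to $g_\star$ and contain experts that differ by order $n^{-1/8}$. By Theorem 1, the full-covariance fit treats those experts as equal.

### 6.2 Future directions

We assume a well-specified model, bounded variational parameters and near-global maximization of the ELBO. We do not show that stochastic gradient methods reach such a maximizer. The full-covariance case with $K^\star=1$ and non-affine experts also remains open.

# Appendix

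## A Proofs

Unless stated otherwise, $K\ge K^\star$. Write $h(\theta,\theta')=\|\sqrt{g_\theta}-\sqrt{g_{\theta'}}\|_2$ and $\mathcal F=\{\theta:g_\theta=g_\star\}$. For a bounded vector-valued function $\psi(x,y)$, put
$$\Psi(\theta)=\int\psi\,(g_\theta-g_\star),\qquad\text{so that}\qquad\|\Psi(\theta)-\Psi(\theta')\|\lesssim h(\theta,\theta').$$
We say that $\psi$ *separates* a space of integrable functions if $u\mapsto\int\psi u$ is injective on it. Every finite-dimensional space is separated by some $\psi$.

### A.1 The set of true parameters

Let $\phi_j^{(k)}$ be the $k$th derivative, in the mean, of the $j$th true Gaussian. For almost every $x$ the true Gaussians are distinct, so the $\phi_j^{(k)}$ are linearly independent in $y$. Recall that a derivative in the variance equals half of a second derivative in the mean.

Fix $\theta^\circ\in\mathcal F$. By identifiability of finite Gaussian mixtures (Teicher, 1963) and Assumption 1(b), its experts form nonempty clusters $C_1,\dots,C_{K^\star}$ with
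$$(\beta_i,s_i)=(\beta_j^\star,s_j^\star)\ \text{ for }i\in C_j,\qquad \sum_{i\in C_j}w_i=w_j^\star .$$
The same argument shows that $\mathcal F$ is empty if $K<K^\star$. Call $\theta^\circ$ a *split* if $\alpha_{1i}$ is constant on each cluster. Equivalently, all the ratios $\bar w_i=w_i/w_j^\star$, $i\in C_j$, are constant in $x$.

Let $J$ and $H$ be the first and second derivatives of $\theta\mapsto f_\theta$ at $\theta^\circ$. For a direction $v=(a_i,b_i,t_i)_{i\le K}$ with $a_K=0$, put $A_i=a_i^\top z-\sum_lw_la_l^\top z$ and $B_i=b_i^\top\nabla_\beta E(x,\beta_i)$. Then
$$
Jv=\sum_j\sum_{i\in C_j}w_i\big(A_i\phi_j+B_i\phi_j'+\tfrac12\sigma_j^{\star2}t_i\phi_j''\big).\tag{1}
$$
Let $\mathcal M$ be the space of directions that are constant on each cluster. It has dimension $r$. Its image $\mathcal T=J\mathcal M$ is the tangent space of the $K^\star$-expert model at the truth, and does not depend on $\theta^\circ$.

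**Lemma 1.** *(a) $J$ is injective on $\mathcal M$, and $\operatorname{rank}J=r$ if and only if $\theta^\circ$ is a split.*

*(b) Suppose that $K^\star\ge2$ or that the experts are affine. Let $W\subset\ker J$ have dimension $k\ge1$, with $H=0$ on $W\times W$. Then the linear map $v'\mapsto\big(Jv',H(\cdot,v')|_W\big)$ has rank at least $r+k+1$.*

*Proof.* (a) Injectivity follows from (1), Assumption 1(c) and $a_K=0$. At a split, $Jv$ depends only on the $\bar w$-averages of $v$ over the clusters, so the range of $J$ is $\mathcal T$. Otherwise some $\bar w_i$ is not constant, and $\partial_{s_i}f\propto\bar w_iw_j^\star\phi_j''$ lies outside $\mathcal T$.

(b) Let $0\ne v\in W$. The coefficient of $\phi_j^{(4)}$ in $H(v,v)$ is $\frac14\sigma_j^{\star4}\sum_{i\in C_j}w_it_i^2$, so all $t_i$ vanish. The coefficient of $\phi_j''$ is then $\sum_{i\in C_j}w_iB_i^2$, so all $b_i$ vanish. Thus $v$ moves only the gates, and the $A_i$ are not all zero. Since $Jv=0$, we have $\sum_{i\in C_j}w_iA_i=0$ for each $j$.

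For any direction $v'$, put $c_j(v,v')=\sum_{i\in C_j}\bar w_iA_i\,a_i'^\top z$. Differentiation gives
$$
H(v,v')=\sum_j\Big[w_j^\star\Big(c_j-\sum_lw_l^\star c_l\Big)\phi_j+\sum_{i\in C_j}w_iA_i\big(B_i'\phi_j'+\tfrac12\sigma_j^{\star2}t_i'\phi_j''\big)\Big].\tag{2}
$$
This vanishes for $v'\in\mathcal M$, where $J$ is injective. It therefore suffices to show that $H_W:v'\mapsto H(\cdot,v')|_W$ has rank at least $k+1$.

We first define a linear map $v\mapsto v^\sharp$ on $W$ such that $H(v,v^\sharp)\ne0$ whenever $v\ne0$.

- If $K^\star\ge2$, take $v^\sharp=(a_i\mathbf 1_{\{i\in C_1\}},0,0)_i$. Since $H(v,v)=0$, the functions $c_j(v,v)=\sum_{i\in C_j}\bar w_iA_i^2$ agree for all $j$. Hence $c_1(v,v^\sharp)=c_1(v,v)\not\equiv0$, while $c_j(v,v^\sharp)=0$ for $j\ne1$. The coefficient of $\phi_2$ in (2) is then nonzero.
- If $K^\star=1$ and the experts are affine, take $v^\sharp=(0,a_i,0)_i$. The coefficient of $\phi_1'$ is $\sum_iw_iA_i^2\not\equiv0$.

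This gives $k$ independent values of $H_W$, none of which involves a $\phi_j''$. Finally, fix $0\ne v\in W$ and a point $x_0$ where some $A_i$ is nonzero. The direction $v'=(0,0,A_i(x_0))_i$ gives a nonzero value of $H_W$ that involves only the $\phi_j''$. ∎

The next lemma is the standard merging step (compare Guha et al., 2021; Do et al., 2026). Write $\omega_i=(\alpha_{1i},\beta_i,s_i)$. Given a partition of the experts into $K^\star$ groups, let $\delta(\theta)$ be the largest distance between two $\omega_i$ in the same group.

Define $\vartheta(\theta)\in\mathbb R^r$ by replacing each group with one atom, which carries the group's total weight and sits at the $e^{\alpha_{0i}}$-weighted mean of its $\omega_i$. The gates are then translated so that the group containing $K$ has gate zero. Let $\vartheta^\star$ be the truth in the same normalization.

**Lemma 2.** *Let $\psi$ separate $\mathcal T$. Suppose that, after some translation of the gates, the atoms and total weight of each group $j$ are within a small fixed distance of true atom $j$ and its weight. Then*
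$$\|\vartheta(\theta)-\vartheta^\star\|+\mathcal L(\theta)\lesssim\|\Psi(\theta)\|+\delta(\theta)^2 .$$

*Proof.* Expand the numerator and denominator of $f_\theta$ around the group means. The linear terms cancel, so $\|g_\theta-g_\vartheta\|_1\lesssim\delta^2$. By Lemma 1(a), the derivative of $\vartheta\mapsto\Psi(\vartheta)$ at $\vartheta^\star$ is injective. Hence $\|\vartheta-\vartheta^\star\|\lesssim\|\Psi(\theta)\|+\delta^2$. After a suitable translation, the groups are the Voronoi cells. Each atom is within $\delta$ of its group mean, and equals it in a group of size one. So $\mathcal L\lesssim\|\vartheta-\vartheta^\star\|+\delta^2$. ∎

### A.2 Two consequences of analyticity

We use three classical facts about an ideal $\mathcal I$ of germs of holomorphic functions at a point (Gunning and Rossi, 1965, Chapter II, Sections B and D).

- **(F1)** Every generating set of $\mathcal I$ contains a finite generating set $u_1,\dots,u_k$.
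- **(F2)** If holomorphic functions on a neighborhood $U$ have germs in $\mathcal I$ and converge locally uniformly, then the germ of the limit is in $\mathcal I$.
- **(F3)** For each neighborhood $U$ there are a neighborhood $U'$ and a constant $C$ such that every bounded holomorphic $u$ on $U$ with germ in $\mathcal I$ satisfies $|u|\le C\sup_U|u|\cdot\max_l|u_l|$ on $U'$.

The analytic approach to singular likelihoods is due to Watanabe (2009). We need a version that allows the truth to move. Let the data come from $g_{\theta_n}$, where $\theta_n\to\theta^\dagger$, and put $L_n(\theta)=\sum_l\log(f_\theta/f_{\theta_n})(Y_l\mid X_l)$. The choice $\theta_n\equiv\theta^\dagger$ is our original setting.

Call $\xi_n$ *uniformly tight* if, for each $\gamma>0$, there is $T$ independent of the sequence $(\theta_n)$ such that $\limsup_n\mathbb P_{\theta_n}(|\xi_n|>T)\le\gamma$. Below, $\xi_n$ denotes nonnegative uniformly tight variables that may change from line to line.

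**Lemma 3.** *For each compact $B$ there is $c>0$ such that $L_n(\theta)\le\xi_n-cn\,h^2(\theta,\theta_n)$ for all $\theta\in B$.*

*Proof.* Fix $\theta^\circ\in\mathcal F\cap B$ and a small complex ball $U$ around $(\theta^\circ,\theta^\dagger)$. On $U$, define the holomorphic function $\Lambda_{\theta,\theta'}=(f_\theta-f_{\theta'})/f_{\theta_n}$.

Every expert of $\theta^\circ$ and $\theta^\dagger$ is a true expert, and all weights are bounded below. So, given $\epsilon>0$, for small $U$ and large $n$ the ratios $|f_\theta|/f_\star$, $|f_{\theta'}|/f_\star$ and $(f_{\theta_n}/f_\star)^{\pm1}$ are at most $Ce^{\epsilon y^2}$. Thus $|\Lambda|\le\bar\Lambda(y)$ for an envelope with $\mathbb E_{\theta_n}\bar\Lambda^6\le C$.

Let $\mathcal I$ be the ideal generated by the functions $(\theta,\theta')\mapsto\int\psi(g_\theta-g_{\theta'})$, with $\psi$ bounded. By (F1), finitely many of them generate it, and these are $O(h(\theta,\theta'))$ at real points. Averaging over shrinking neighborhoods of $(x,y)$ and applying (F2) gives $\Lambda(x,y)\in\mathcal I$. Riemann sums and (F2) then give $\mathbb E_{\theta_n}\Lambda^2\in\mathcal I^2$. With $P_n$ the empirical measure, it follows that
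$$S_n=\sqrt n\,P_n\Lambda\in\mathcal I,\qquad S_n'=\sqrt n\,(P_n-\mathbb E_{\theta_n})\Lambda^2\in\mathcal I^2 .$$
Both are centered and have bounded second moments on $U$. By the mean value property, their suprema on the ball of half the radius also have bounded second moments. Now (F3) gives, at real points of a fixed smaller neighborhood,
$$|\Lambda|\le C\bar\Lambda h,\qquad|S_n|\le\xi_nh,\qquad|S_n'|\le\xi_nh^2 .$$

Set $\theta'=\theta_n$. Then $\mathbb E_{\theta_n}\Lambda^2\ge h^2$, and $\log(1+u)\le u-u^2/2+u^3/3$ gives
$$L_n(\theta)\le\sqrt n\,\xi_nh-\tfrac n2\big(1-\xi_n/\sqrt n\big)h^2+Cnh^3P_n\bar\Lambda^3 .$$
For $\theta$ near $\theta^\circ$ and large $n$, $h$ is small. So, with probability tending to one, the right side is at most $3\xi_n^2-nh^2/4$ on a fixed neighborhood of $\theta^\circ$.

Finitely many such neighborhoods cover $\mathcal F\cap B$. On the rest of $B$, $h(\theta,\theta_n)$ is eventually bounded below. Since $\log f_\theta$ is $C(1+y^2)$-Lipschitz on $B$, we have $L_n/n+\mathrm{KL}(g_{\theta_n}\|g_\theta)\to0$ uniformly on $B$, in probability. The inequality $\mathrm{KL}\ge h^2$ finishes the proof. ∎

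By the same envelope and Cauchy's estimates, $\theta\mapsto f_\theta/f_\star$ is a smooth $L^2(g_\star)$-valued map near $\theta^\dagger$. Moreover, for $\theta,\theta'$ near $\theta^\dagger$,
$$\mathrm{KL}(g_{\theta'}\|g_\theta)\lesssim\int(g_\theta-g_{\theta'})^2/g_{\theta'}\lesssim\|\theta-\theta'\|^2.\tag{3}$$
For the first inequality, take $\theta_n=\theta'$ and use $u-\log(1+u)\le u^2/(1+u)$. This gives $\mathrm{KL}\le\mathbb E_{\theta'}[\Lambda^2f_{\theta'}/f_\theta]$. The right side is $O(h^2)$, because $|\Lambda|\le C\bar\Lambda h$ and $f_{\theta'}/f_\theta\le Ce^{2\epsilon y^2}$. For arbitrary $\theta$, Assumption 1(a) gives $\mathrm{KL}(g_{\theta'}\|g_\theta)\le Ce^{C\|\theta\|}$.

The next lemma is a Bernstein-type inequality, proved by the Bautin ideal method of Françoise and Yomdin (1997).

**Lemma 4.** *Let $u$ be holomorphic near $\theta^\circ\in\mathbb R^N$. There are $t\in(0,1]$ and $C$ such that, for all real $\mu$ near $\theta^\circ$, all real matrices with $\|A\|\le\rho$ and all $c\in\mathbb R$,*
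$$|u(\mu)-c|+\|A^\top\nabla u(\mu)\|+\|A^\top\nabla^2u(\mu)A\|\le C\int_{\|\zeta\|\le t}|u(\mu+A\zeta)-c|\,d\zeta .$$

*Proof.* For $(\mu,A)$ in a complex neighborhood of $(\theta^\circ,0)$, expand $u(\mu+A\zeta)=\sum_\gamma c_\gamma(\mu,A)\zeta^\gamma$. Cauchy's estimates bound the $c_\gamma$ uniformly. By (F1) and (F3), there is $k\ge2$ such that, on a smaller neighborhood and for all $\gamma\ne0$,
$$|c_\gamma|\le C\max_{1\le|\gamma'|\le k}|c_{\gamma'}|.$$
Let $M$ be the larger of this maximum and $|c_0-c|$. Norms on polynomials of degree at most $k$ are equivalent. Hence the average of $|u(\mu+A\zeta)-c|$ over $\|\zeta\|\le t$ is at least $(c't^k-C't^{k+1})M$. A small fixed $t$ proves the claim for small $A$. Rescaling $A$ by a fixed factor gives the general case. ∎

### A.3 The volume of a Gaussian that fits the data

For $q=\mathcal N(\mu,\Sigma)\in\mathcal Q_{\rm full}$, let $u_1\ge\dots\ge u_N$ be the square roots of the eigenvalues of $\Sigma$. We call them *widths*. Put
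$$V(q)=\prod_ku_k,\qquad\varepsilon(q,\theta')^2=\mathbb E_q\big[h^2(\theta,\theta')\mathbf 1_{\{\|\theta\|\le2\rho\}}\big],\qquad\lambda=\frac r2+\frac{mD}4 .$$

**Proposition 1.** *In (a) and (b), let $\varepsilon=\varepsilon(q,\theta^\dagger)$ and assume the hypotheses of Theorem 1.*

*(a) There is $C_0$ such that $V(q)\le C_0\,\varepsilon^{2\lambda}\min\{1,\sqrt\varepsilon/u_1\}$ on $\mathcal Q_{\rm full}$.*

*(b) Consider a sequence in $\mathcal Q_{\rm full}$ with $\varepsilon\to0$ and $V\gtrsim\varepsilon^{2\lambda}$. Then the $r$ smallest widths are $\asymp\varepsilon$ and the others are $\asymp\sqrt\varepsilon$. For each fixed $T$,*
$$\sup_{\|\zeta\|\le T}\mathcal L(\mu+\Sigma^{1/2}\zeta)\lesssim\varepsilon.$$
*If $m\ge1$, then also $\max_i\operatorname{Var}_q(s_i)\gtrsim\varepsilon$.*

*(c) For $q\in\mathcal Q_{\rm diag}$ and $\theta'$ near $\theta^\dagger$, every $\beta$ and $s$ coordinate has standard deviation at most $C\varepsilon(q,\theta')$. If $K^\star\ge2$, so does every gate coordinate.*

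*Proof.* **Step 1 - Reduction to a limit point.** The widths are bounded. It therefore suffices to consider sequences with $\theta'\to\theta^\dagger$ and $\varepsilon=\varepsilon(q,\theta')\to0$, and to prove each bound along a further subsequence.

We may assume that $\mu\to\theta^\circ$, that $\Sigma$ converges, and that its eigenvectors converge to an orthonormal basis $e_1,\dots,e_N$. We may also assume that each $u_k/\sqrt\varepsilon$ converges in $[0,\infty]$. Fatou's lemma and continuity give $\theta^\circ\in\mathcal F$.

Let $\psi$ separate the span of the first and second derivatives of $f_\theta$ at $\theta^\circ$. Apply Lemma 4 to the coordinates of $\Psi$, with $A=\Sigma^{1/2}$ and $c$ the corresponding coordinate of $\Psi(\theta')$. This gives
$$\|\Psi(\mu)-\Psi(\theta')\|+\|\nabla\Psi(\mu)\Sigma^{1/2}\|+\|\Sigma^{1/2}\nabla^2\Psi(\mu)\Sigma^{1/2}\|\lesssim\varepsilon.\tag{4}$$
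By continuity of the derivatives,
$$Je_k\ne0\ \Rightarrow\ u_k\lesssim\varepsilon,\qquad\quad H(e_k,e_l)\neq0\ \Rightarrow\ u_ku_l\lesssim\varepsilon.\tag{5}$$

For diagonal $\Sigma$, take the $e_k$ to be coordinate vectors. By (1), $J$ is nonzero on each $\beta$ and $s$ coordinate. On a gate coordinate of $i\in C_j$, it equals a coordinate of $z$ times $w_i(\phi_j-f_\star)$, which is nonzero if $K^\star\ge2$. This proves (c). From now on $\theta'=\theta^\dagger$.

**Step 2 - Pairing wide and narrow directions.** Let $k_0$ be the number of indices with $u_k/\sqrt\varepsilon\to\infty$. If $k_0=0$, then at least $\operatorname{rank}J$ widths are $O(\varepsilon)$ and the rest are $O(\sqrt\varepsilon)$. Since $2\lambda=(N+r)/2$,
$$V\lesssim\varepsilon^{2\lambda+(\operatorname{rank}J-r)/2}.\tag{6}$$

Suppose now that $k_0\ge1$, and let $k\le k_0$. By (5), the space $W=\operatorname{span}(e_1,\dots,e_k)$ satisfies the hypotheses of Lemma 1(b). So at least $r+k+1$ indices $l$ have $Je_l\ne0$, or $H(e_{k'},e_l)\ne0$ for some $k'\le k$. By (5), each of them has $u_l\lesssim\varepsilon/u_k$. Hence
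$$u_{N-r-k}\lesssim\varepsilon/u_k\qquad(k\le k_0).$$
These widths are $o(\sqrt\varepsilon)$, so their indices exceed $k_0$. We can thus divide the widths into four disjoint groups:

- the $r$ smallest, each $O(\varepsilon)$;
- the single width $u_{N-r}\le u_{N-r-1}\lesssim\varepsilon/u_1$;
- the $k_0$ pairs $(u_k,u_{N-r-k})$, each with product $O(\varepsilon)$;
- the remaining $N-r-1-2k_0$ widths, each $O(\sqrt\varepsilon)$.

Multiplying gives
$$V\lesssim\varepsilon^{2\lambda}\sqrt\varepsilon/u_1.\tag{7}$$
Together, (6) and (7) prove (a).

**Step 3 - The shape of a large Gaussian.** Assume $V\gtrsim\varepsilon^{2\lambda}$. By (6) and (7), $k_0=0$ and $\operatorname{rank}J=r$, so $\theta^\circ$ is a split. The upper bounds on the individual widths multiply to $\varepsilon^{2\lambda}$, so each is attained up to a constant.

By (5), $e_1,\dots,e_{N-r}$ span $\ker J$. If $m\ge1$, then (1) shows that this kernel contains a direction with some $t_i\ne0$. Hence $\operatorname{Var}_q(s_i)\gtrsim\varepsilon$.

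**Step 4 - The center of a large Gaussian.** Group the experts by the clusters of $\theta^\circ$. We show that $\delta=\delta(\mu)\lesssim\sqrt\varepsilon$. We may assume that $\delta>0$ is attained by a fixed pair $i,i'\in C_j$, and that $(\omega_i-\omega_{i'})/\delta\to(a,b,t)\ne0$.

Let $v_\mu$ be the direction with $t_i=e^{-\alpha_{0i}}$, $t_{i'}=-e^{-\alpha_{0i'}}$ and all other entries zero. Writing $F(\omega)=e^{\alpha_1^\top x}\mathcal N(y\mid E(x,\beta),e^s)$, we have
$$\frac{\partial_{v_\mu}f_\mu}{\delta}=\frac{\partial_sF(\omega_i)-\partial_sF(\omega_{i'})}{\delta\sum_le^{\alpha_l^\top z}} .$$
This converges in $L^1$ to a nonzero constant multiple of
$$\chi=w_j^\star\Big[(a^\top x+t)\phi_j''+b^\top\nabla_\beta E(x,\beta_j^\star)\,\phi_j'''+\tfrac12\sigma_j^{\star2}t\,\phi_j^{(4)}\Big].$$
If $\chi$ were in $\mathcal T$, then (1) would force $t=0$, $b=0$ and $a=0$. So $\chi\notin\mathcal T$.

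Enlarge $\psi$ so that it also separates $\mathcal T\oplus\mathbb R\chi$; the bound (4) still holds. Then $\|\nabla\Psi(\mu)(v+cv_\mu)\|\gtrsim\|v\|+\delta|c|$ for $v\in\mathcal M$ and $c\in\mathbb R$. Thus $\|\nabla\Psi(\mu)v\|\gtrsim\delta\|v\|$ on a space of dimension $r+1$.

This space meets the span of the top $N-r$ eigenvectors of $\Sigma$ nontrivially. On that span, (4) gives $\|\nabla\Psi(\mu)v\|\lesssim(\varepsilon/u_{N-r})\|v\|$. Therefore $\delta\lesssim\varepsilon/u_{N-r}\lesssim\sqrt\varepsilon$.

Finally, let $\theta=\mu+\Sigma^{1/2}\zeta$ with $\|\zeta\|\le T$. Then $\delta(\theta)\lesssim\sqrt\varepsilon$. By (4) and Taylor's theorem, $\|\Psi(\theta)\|\lesssim\varepsilon+u_1^2\lesssim\varepsilon$. Lemma 2 gives $\mathcal L(\theta)\lesssim\varepsilon$. ∎

### A.4 Proof of Theorem 1

**Step 1 - Two bounds on the ELBO.** In this step the data may come from any sequence $\theta_n\to\theta^\dagger$. Up to a term free of $q$, the ELBO equals
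$$\mathcal E_n(q)=\int q\log(\pi e^{L_n}/q).$$
The variable $Z_n=\int\pi e^{L_n}$ has mean one, and $\log Z_n\ge\mathcal E_n(q)$ by Jensen's inequality.

Let $B$ be the ball of radius $R\ge2\rho$. Outside $B$, bound the integrand by $\pi e^{L_n}$. Inside $B$, use Lemma 3, the bound $\pi\le C$ and the form of the Gaussian density. Simultaneously for all $q\in\mathcal Q_{\rm full}$, we obtain
$$\mathcal E_n(q)\le\xi_n-cn\,\varepsilon(q,\theta_n)^2+q(B)\log V(q),\qquad1-q(B)\le\frac{Nu_1^2}{(R-\rho)^2}.\tag{8}$$

For a lower bound, note that $\mathbb E\,L_n(\theta)_+\le\mathbb Ee^{L_n(\theta)}=1$. Hence $\mathbb E|L_n(\theta)|\le n\,\mathrm{KL}(g_{\theta_n}\|g_\theta)+2$. For any deterministic densities $q_n$, Markov's inequality gives
$$n\,\mathbb E_{q_n}\mathrm{KL}(g_{\theta_n}\|g_\theta)\le C\quad\Longrightarrow\quad\mathcal E_n(q_n)\ge-\mathrm{KL}(q_n\|\pi)-\xi_n.\tag{9}$$
By Assumption 2, $\mathrm{KL}(q\|\pi)\le C-\log V(q)$ on $\mathcal Q_{\rm full}$.

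**Step 2 - A candidate.** Now take $\theta_n\equiv\theta^\dagger$. Let $q_n$ be centered at $\theta^\dagger$, with variance $n^{-1/2}$ on $\ker J$ and $n^{-1}$ on its orthogonal complement. By (3) and smoothness, near $\theta^\dagger$,
$$\mathrm{KL}(g_\star\|g_\theta)\lesssim\operatorname{dist}(\theta-\theta^\dagger,\ker J)^2+\|\theta-\theta^\dagger\|^4.$$
The Gaussian tail contributes $o(1/n)$ to the expectation. So (9) applies, and
$$\sup_q\mathcal E_n(q)\ge-\lambda\log n-\xi_n.\tag{10}$$

**Step 3 - The matching upper bound.** Put $\Delta(q)=\log(C_0\varepsilon^{2\lambda}/V)$. By Proposition 1(a), $\Delta\ge\log_+(u_1/\sqrt\varepsilon)$. Choose $R$ so large that $\nu:=1-q(B)\le1/(32\lambda)$ for all $q$. Since $\varepsilon\le\sqrt2$,
$$q(B)\log V\le C+2\lambda\log\varepsilon+2\lambda\nu\log_+(1/\varepsilon)-(1-\nu)\Delta .$$
If $u_1\le\varepsilon^{1/4}$, then $\nu\lesssim\sqrt\varepsilon$ and the third term is bounded. Otherwise $\Delta\ge\frac14\log_+(1/\varepsilon)$ and the third term is at most $\Delta/4$. In both cases, (8) yields
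$$\mathcal E_n(q)+\lambda\log n\le\xi_n-cn\varepsilon^2+\lambda\log(n\varepsilon^2)-\Delta(q)/2.\tag{11}$$

**Step 4 - Conclusion.** By (10) and (11), for each $\gamma>0$ there is $T$ such that, for large $n$ and with probability at least $1-\gamma$,
$$\hat q\in\{q:\ T^{-1}\le\sqrt n\,\varepsilon\le T,\ \Delta(q)\le T\}.$$
Proposition 1(b) applies to every sequence drawn from these deterministic sets. Its bounds therefore hold uniformly on them for large $n$. This proves (a) and (b).

For (c), some $s_i$ has standard deviation $\gtrsim n^{-1/4}$ under $\hat q$. The event in question confines this Gaussian coordinate to a set of length at most $2K^\star n^{-1/4}/M_n$. ∎

### A.5 Proof of Theorem 2(a)

**Step 1 - The mean-field fit follows a moving truth.** Let $\theta_n\to\theta^\dagger$ and $\varepsilon=\varepsilon(q,\theta_n)$. For $q\in\mathcal Q_{\rm diag}$, Proposition 1(c) gives $V\lesssim\varepsilon^N$ and $1-q(B)\lesssim\varepsilon^2$. Insert these bounds in (8), and apply (3) and (9) to $\mathcal N(\theta_n,n^{-1}I)$. We obtain
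$$\mathcal E_n(q)+\tfrac N2\log n\le\xi_n-cn\varepsilon^2+\tfrac N2\log(n\varepsilon^2),\qquad\sup_q\mathcal E_n(q)+\tfrac N2\log n\ge-\xi_n.\tag{12}$$
Hence there is $T_0$, independent of $(\theta_n)$, such that $\varepsilon(\hat q,\theta_n)\le T_0/\sqrt n$ with $\mathbb P_{\theta_n}$-probability at least $1/2$ for large $n$. On this event all widths are $O(n^{-1/2})$. Markov's inequality then provides a point $\theta$ with
$$\|\theta-\hat\mu\|\le C/\sqrt n,\qquad h(\theta,\theta_n)\le2T_0/\sqrt n.\tag{13}$$

**Step 2 - A contiguous alternative.** We use the cancellation behind the slow rates of Ho and Nguyen (2016). Let $\tau=Ln^{-1/8}$, with $L$ to be chosen. Obtain $\theta_n$ from $\theta^\dagger$ by moving the intercept of the first copy by $\tau$, moving those of the other $m$ copies by $-\tau$, and lowering the variance of every copy by $\tau^2$. Then
$$f_{\theta_n}=f_\star-\tfrac1{12}\tau^4w_1^\star\phi_1^{(4)}+O(\tau^5).$$
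Smoothness in $L^2(g_\star)$ gives $\int(g_{\theta_n}-g_\star)^2/g_\star\le CL^8/n$. By Cauchy–Schwarz, every event $\Omega$ satisfies
$$\mathbb P_\star(\Omega)\ge e^{-CL^8}\,\mathbb P_{\theta_n}(\Omega)^2.\tag{14}$$

**Step 3 - Nearby experts cannot imitate it.** Choose a small closed ball in $\mathbb X$ on which the true Gaussians are distinct. For $x$ in this ball, invert the Gram matrix of the $\phi_j^{(k)}$, $k\le8$, to obtain a bounded function $\psi$ with
$$\int\psi(x,y)\,\phi_j^{(k)}\,dy=\mathbf 1_{\{j=1,\,k=4\}}\qquad(k\le8).$$
Set $\psi=0$ for other $x$. If the mean and variance of true expert $j$ are shifted by $a$ and $v$, its integral against $\psi(x,\cdot)$ becomes
$$\mathbf 1_{\{j=1\}}\frac{3(v+a^2)^2-2a^4}{24}+O\big((|a|+|v|)^5\big).$$
Thus $\Psi(\theta)\ge-C\,\mathrm{err}(\theta)^4$ whenever $\mathrm{err}(\theta)$ is small, whatever the gates. On the other hand, $\Psi(\theta_n)\le-c\tau^4$ for large $n$.

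Consequently, $\mathrm{err}(\theta)\le2n^{-1/8}$ implies $\sqrt n\,h(\theta,\theta_n)\ge c'L^4-C'$. Fix $L$ so that this exceeds $2T_0$. Then (13) forces $\mathrm{err}(\hat\mu)\ge n^{-1/8}$ for large $n$. This event has $\mathbb P_{\theta_n}$-probability at least $1/2$, and (14) completes the proof. ∎

### A.6 Proof of Theorem 2(b)

We compare prior volumes, as in Rousseau and Mengersen (2011). Here $D=2d+3$. Put $\lambda_0=r/2+m(D-1)/4$ and $\epsilon_n=n^{-1/2}$.

**Step 1 - The denominator.** We construct a set $\Theta_n$ near $\theta^\dagger$. The free parameters of the unsplit experts, and the log total weight of the $m+1$ copies, lie within $\epsilon_n$ of their true values. The relative weights of the copies range over a small fixed neighborhood, and $\langle\cdot\rangle$ denotes averaging with them.

Displace the gate slope, intercept, regression slope and variance of copy $i$ by $a_i,\tau_i,b_i,v_i$ respectively. We require, coordinatewise,
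$$\epsilon_n^{2/3}\le\langle\tau^2\rangle\le2\epsilon_n^{2/3},\qquad|a_i|,\,|b_i|,\,|v_i|\le\epsilon_n^{1/2},$$
$$|\langle\tau\rangle|,\ |\langle a\rangle|,\ |\langle b+\tau a\rangle|,\ |\langle v+\tau^2\rangle|,\ |\langle\tau b\rangle|,\ |\langle\tau v\rangle|\ \le\ \epsilon_n .$$
Up to their common gate factor, the copies contribute to the numerator of $f_\theta$ the quantity
$$(1+\langle a\rangle^\top x)\phi_1+\big(\langle\tau\rangle+\langle b+\tau a\rangle^\top x\big)\phi_1'+\big(\tfrac12\langle v+\tau^2\rangle+\langle\tau b\rangle^\top x\big)\phi_1''+\tfrac12\langle\tau v\rangle\phi_1'''+O(\epsilon_n).$$
Here remainders are divided by $f_\star$ and measured in $L^2(g_\star)$. This quantity is $\phi_1+O(\epsilon_n)$, and the softmax denominator changes by $O(\epsilon_n)$. By (3), $\mathrm{KL}(g_\star\|g_\theta)\lesssim1/n$ on $\Theta_n$.

We compute the volume of $\Theta_n$ by integrating in the following order.

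- The unsplit experts and the total weight contribute $\epsilon_n^{\,r-2d-2}$.
- The vector $\tau$ contributes $\epsilon_n^{1+m/3}$.
- Each of the $d$ coordinates of $a$ contributes $\epsilon_n^{1+m/2}$.
- Each of the $d+1$ coordinates of $(b,v)$ lies in two slabs, of widths of order $\epsilon_n$ and $\epsilon_n^{2/3}$. The slabs are asymptotically orthogonal for $\langle\cdot\rangle$ and meet within $O(\epsilon_n^{2/3})$ of the origin. Each coordinate thus contributes $\epsilon_n^{1+2/3+(m-1)/2}$.

The exponents add up to $2\lambda_0-(m-d-1)/6$. Applying (9) to the prior conditioned on $\Theta_n$ gives
$$Z_n\ge e^{-\xi_n}\,n^{-\lambda_0+(m-d-1)/12}.\tag{15}$$

**Step 2 - The numerator.** Let $t=n^{-1/2+\eta}$ with $0<\eta<1/4$, and let $\psi$ separate $\mathcal T$. The event $\Omega_n=\{\|P_n\psi-\mathbb E_\star\psi\|\le t/2\}$ has probability tending to one. By Hoeffding's inequality, $\mathbb P_\theta(\Omega_n)\le Ce^{-cn^{2\eta}}$ whenever $\|\Psi(\theta)\|>t$. For large $M$, the prior mass of $\{\max_i|\alpha_{0i}|>M\sqrt{\log n}\}$ is $O(n^{-\lambda_0})$. Therefore
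$$\mathbb E_\star\Big[\mathbf 1_{\Omega_n}\int_{\mathcal L\le t}\pi e^{L_n}\Big]\le\pi(\Theta_n')+O(n^{-\lambda_0}),$$
where $\Theta_n'=\{\mathcal L\le t,\ \|\Psi\|\le t,\ \max_i|\alpha_{0i}|\le M\sqrt{\log n}\}$.

For $\theta\in\Theta_n'$, translate the gates so that $\mathcal L_2\le2t$. For large $n$, all Voronoi cells are nonempty and all weights are $\gtrsim n^{-\eta}$. So each atom is within $C(tn^\eta)^{1/2}$ of its true atom. Lemma 2 gives $\|\vartheta(\theta)-\vartheta^\star\|\lesssim tn^\eta$.

Fix one of the finitely many partitions. Choose a representative of each cell, taking $K$ in its own cell. Use as coordinates $\vartheta$ and the $mD$ differences between the other experts and their representatives. This change of variables has Jacobian one, because $\vartheta$ equals the representatives' parameters plus a function of the differences. Hence
$$\pi(\Theta_n')\lesssim(tn^\eta)^{r+m(D-1)/2}(\log n)^{m/2}=n^{-\lambda_0+4\eta\lambda_0}(\log n)^{m/2}.$$
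Comparison with (15) proves the claim for any $0<\eta<(m-d-1)/(48\lambda_0)$. ∎

### A.7 Proof of Theorem 3

If $K<K^\star$, then $\mathcal F$ is empty. By the uniform law of large numbers, with probability tending to one the log-likelihood ratio against $f_\star$ is at most $-cn$ on the ball $B$ of radius $2\rho$. Since $q(B)$ is bounded below on $\mathcal Q_{\rm full}$, the splitting used for (8) gives $\mathcal E_K^\ast\le O_P(1)-c'n$.

Part (a) follows from (10) and (11). Part (b) with $K^\star\ge2$ follows from (12), whose derivation does not use affine experts.

It remains to treat $\mathcal Q_{\rm diag}$ with $K^\star=1$. Proposition 1(c) gives $V\lesssim\varepsilon^{K(p+1)}$. Given $\nu\in(0,1)$, choose $R$ such that $q(B)\ge1-\nu$ for all $q$. Maximizing (8) over $\varepsilon$ yields
$$\mathcal E_K^\ast\le O_P(1)-(1-\nu)\tfrac{K(p+1)}2\log n.$$
For the lower bound, center $q_n$ at $\theta^\dagger$, with variance $1/n$ on the $\beta$ and $s$ coordinates and variance $\rho^2$ on the gates. By convexity, $\mathrm{KL}(g_\star\|g_\theta)$ is at most the sum of the divergences from $g_\star$ to the individual experts. This sum has $q_n$-mean $O(1/n)$. So (9) gives $\mathcal E_K^\ast\ge-\frac{K(p+1)}2\log n-O_P(1)$.

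In each case the coefficient of $-\log n$ is strictly increasing in $K\ge K^\star$, which proves consistency. ∎
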